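# Learning Trajectories of Deep Networks Can Be Transferred at a Cost Independent of Training Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning transfer problem asks for a permutation of neurons that makes the updates of one training run usable from a different initialization. Its purpose is to save computation, but to our knowledge no saving has been proved for deep networks. We prove that, at sufficiently large width, the cost of transfer does not depend on how long the source was trained. For fully connected networks of any fixed depth in the feature learning scaling, our algorithm uses $\mathrm{poly}(1/\varepsilon)$ matrix–vector products with an independent Gaussian initialization. It returns one permutation that reproduces the predictions of the source within $\varepsilon$ along a trajectory of bounded length. This holds for every backpropagation-based optimizer, even when the number of examples processed is proportional to the width. We also prove that the linear range of training lengths is optimal in order, and that transfer needs polynomially many adaptive rounds in the size of the update.

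## 1 Introduction

Independently trained networks often become similar once their neurons are relabeled (Entezari et al., 2022; Ainsworth et al., 2023). Chijiwa (2024) proposed to turn this similarity into a saving of computation: record one run, permute its updates, and add them to a new initialization. In his experiments, a few dozen gradient evaluations found permutations that reached non-trivial accuracy without training.

The accompanying theorem concerns two-layer networks at initialization, and it asserts only that a permutation exists. Depth adds a real difficulty. A neuron of a two-layer network is described by its own initial weights. In a deeper network, its role depends on how the initial matrices respond to the signals sent through them, and each signal depends on the earlier responses. It may therefore seem that identifying the roles of the new neurons requires repeating the whole run.

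**Fast learning transfer problem** (informal). *Given a long training run of a deep network, can we transfer it to a new initialization with a number of passes that does not grow with the length of the run?*

We answer this question affirmatively for wide networks. In Section 3 we compress the source run into a few blocks, and we match neurons by the fresh Gaussian noise that each block reveals. The signals and the noise within a block depend on each other, so neither can be produced first. We resolve this by borrowing the noise from a small reserve and repaying it with the noise that the target then returns. The borrowing errors telescope, so they do not accumulate. Section 4 shows which costs are unavoidable.

Our contributions are (1) a transfer algorithm whose number of passes is independent of the training length, the sample size, the input dimension and the width, (2) a guarantee for it at every depth along the entire trajectory, with no stability assumption on training, and (3) lower bounds on adaptivity and on the admissible training length. Related work is discussed in Appendix D.

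## 2 Background

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The width is $n$. A vector or matrix is called *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/n)$.

We use standard concentration and empirical process inequalities (Vershynin, 2018). In particular, let $\Gamma$ be a Gaussian $n\times p$ matrix with $p\le n$. Then $\|\Gamma\|_{\rm op}\le3$ except with probability $e^{-n/2}$. For $0<\alpha\le1$, a union bound over row sets $J$ gives, except with probability $e^{-\alpha n}$,

$$\max_{|J|\le\alpha n}\|\Gamma_J\|_{\rm op}\le3\sqrt{\alpha\log(e/\alpha)}+\sqrt{p/n}.\tag{1}$$

### 2.1 Neural networks

Let $\theta=(W_1,\dots,W_L)$, where $W_1\in\mathbb R^{n\times d}$, $W_L\in\mathbb R^{1\times n}$, and the *hidden matrices* $W_2,\dots,W_{L-1}$ are $n\times n$. Define

$$h_0=x,\qquad h_l=\sigma_l(W_lh_{l-1}),\qquad f(x;\theta)=W_Lh_{L-1},\qquad \sigma_l(z)_i=\frac{\phi_l(\sqrt n z_i)}{\sqrt n}.$$

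Each $\phi_l$ is 2-Lipschitz with $\phi_l(0)=0$, which includes ReLU. All matrices are initialized as independent Gaussians. This is the feature learning scaling of Yang and Hu (2021), in which updates of constant Frobenius norm can change the features by a constant amount.

Inputs follow any distribution $\mathcal D$ with $\mathbb E|x|^4\le1$. We put $\Sigma=\mathbb E\,xx^\top$ and write $\|\cdot\|_2$ for the $L^2(\mathcal D)$ norm.

### 2.2 Permutation symmetry

For permutation matrices $\pi=(\pi_1,\dots,\pi_{L-1})$, set $(\pi\theta)_l=\pi_lW_l\pi_{l-1}^\top$, where $\pi_0$ and $\pi_L$ are identities. Then $f(x;\pi\theta)=f(x;\theta)$. The same formula defines $\pi\Delta$ for an update $\Delta$.

### 2.3 Training as a sequence of products

A *product* is an evaluation of $W_lu$ or $W_l^\top u$ for an initial hidden matrix $W_l$. An *$N$-product procedure* is any measurable randomized procedure that accesses these matrices through at most $N$ adaptive products. It may freely use $W_1$, $W_L$ and data independent of the initialization.

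Since $(W_l+\Delta_l)u=W_lu+\Delta_lu$, backpropagation on one example takes fewer than $2L$ products. Thus SGD, momentum and Adam are all such procedures, with any loss and any schedule. For them, $N$ is at most $2L$ times the number of examples processed, counted with repetition.

Each hidden matrix has two *ports*. The forward port applies $W_l$, from layer $l-1$ to layer $l$, and the backward port applies $W_l^\top$. For $N<n$, we orthonormalize the queries at each port by Gram–Schmidt, replace redundant queries by arbitrary new directions, and pad to exactly $N$ queries $u_1,\dots,u_N$. This loses no information.

Suppose that query $s$ applies the matrix $M$, and let $P$ project onto the earlier queries at the opposite port. Its *innovation* is

$$g_s=(I-P)Mu_s+P\xi_s,$$

where $\xi_s$ is a fresh Gaussian vector. For a hidden matrix $W$, let the columns of $X,G$ be its forward queries and innovations, and let those of $Y,H$ be its backward ones. The following is a form of Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011).

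**Lemma 2.1.** *Each $g_s$ is Gaussian and independent of everything known to the procedure when it chooses $u_s$. Moreover,*

$$WX=G+YH^\top X-Y\Xi,\qquad \mathbb E\|\Xi\|_{\rm op}\le C\sqrt{N/n}.\tag{2}$$

*Proof.* By induction, given the past, the part of $W$ orthogonal to all earlier queries on both sides has its original law. Hence $(I-P)Mu_s$ is a Gaussian vector projected by $I-P$, which proves the first statement.

Let $(x,g)$ be a forward query and its innovation, and let $(y,h)$ be an earlier backward pair. Then $y^\top Wx=\langle h,x\rangle$, because $x$ is orthogonal to all earlier forward queries. So

$$Wx=g+\sum_{y\text{ earlier}}y\big(\langle h,x\rangle-\langle y,g\rangle\big).$$

This is (2), with $\Xi_{yx}=\langle y,g\rangle$ if $y$ is earlier and $\Xi_{yx}=\langle x,h\rangle$ otherwise. The entries created at each time are inner products of a fresh innovation with known orthonormal vectors. After filling in unused positions independently, $\Xi$ is therefore a submatrix of a symmetric $N\times N$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries on and above the diagonal. The norm bound follows. ∎

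## 3 Fast Learning Transfer

### 3.1 Problem formulation

Let $\theta_1^0=(W_l)$ and $\theta_2^0=(W'_l)$ be independent initializations. A *source trajectory* is a sequence $\theta_1^t=\theta_1^0+\Delta^t$, $0\le t\le T$, with $\Delta^0=0$. As in Chijiwa (2024), the transferred trajectory is $\theta_2^0+\pi\Delta^t$ for a single $\pi$. We measure success by

$$\mathrm{err}(\pi)=\max_t\big\|f(\cdot\,;\theta_2^0+\pi\Delta^t)-f(\cdot\,;\theta_1^t)\big\|_2.$$

This controls the difference between the two population learning curves for every Lipschitz loss.

The *length* of the trajectory is $\sum_t\|\Delta^t-\Delta^{t-1}\|_{\mathcal D}$, where

$$\|\Delta\|_{\mathcal D}=\|\Delta_1\Sigma^{1/2}\|_*+\big(\mathbb E|\Delta_1x|^4\big)^{1/4}+\sum_{l\ge2}\|\Delta_l\|\ \le\ 2\sum_l\|\Delta_l\|.$$

The first two terms allow the network to learn hidden directions in high dimension. For $x$ uniform on the sphere and unit vectors $u,w$, the update $\Delta_1=\sqrt d\,uw^\top$ contributes less than 3.

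The trajectory need not list every iterate. For the linear trajectories used by Chijiwa, the length is just $\|\Delta^T\|_{\mathcal D}$, however long or unstable the optimization was.

### 3.2 How much of training can be skipped?

**Theorem 3.1.** *For every $L\ge2$ and $R\ge1$ there is $C_\star$ with the following property. Let $0<\varepsilon\le1/2$ and*

$$n\ge\max\big\{d,\ \varepsilon^{-C_\star}N,\ \exp(\varepsilon^{-C_\star})\big\}.$$

*Suppose that an $N$-product procedure on $\theta_1^0$ outputs the updates of a trajectory of length at most $R$. Then the algorithm of Section 3.3 returns $\pi$ with $\mathrm{err}(\pi)\le\varepsilon$, with probability at least $1-\varepsilon$.*

*Its target stage uses at most $\varepsilon^{-C_\star}$ products and $O(\varepsilon^{-C_\star}n^2)$ arithmetic operations. Its source stage runs once, in polynomial time, without access to the target. That stage uses the recorded run, $\Sigma$, and at most $\varepsilon^{-C_\star}$ forward passes on unlabeled inputs.*

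Repeating the run would cost order $Nn^2$ operations. At fixed accuracy, each new initialization therefore costs less by a factor of order $N$, and $N$ may be of order $n$. No labels or loss gradients are needed.

From now on, $C$ and $c$ denote positive constants depending only on $L$ and $R$. We put $\gamma=\varepsilon^{C_0}$, where $C_0=C_0(L,R)$ is chosen sufficiently large in Appendix B.

### 3.3 Algorithm: innovation matching along trajectory

The first three steps form the source stage.

**Test directions.** Greedily select at most $1+R/\varepsilon$ checkpoints such that every $\Delta^t$ is within $\varepsilon$ of one of them in $\|\cdot\|_{\mathcal D}$. Truncate each checkpoint to rank $k_0=\lceil\varepsilon^{-2}\rceil$. For $l\ge2$, take the best rank-$k_0$ approximation of $\Delta_l$. For $l=1$, project $\Delta_1$ onto the top $k_0$ left singular vectors of $\Delta_1\Sigma^{1/2}$.

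Pass $\lceil\gamma^{-8}\rceil$ fresh inputs through each truncated source network. For $0\le l\le L-2$, let $V_l$ be an orthonormal basis of the span of the resulting features $h_l$. It has at most $k=\lceil1+R/\varepsilon\rceil\lceil\gamma^{-8}\rceil$ columns. We count these passes as part of the source procedure, increasing $N$ by $Lk$.

**Blocks.** For a hidden matrix $W=W_l$, put $V=V_{l-1}$, $b=X^\top V$ and $a=H^\top V$. The features spanning $V$ have been queried, so $V=Xb$, and (2) gives

$$WV=Gb+Ya-Y\Xi b.\tag{3}$$

Let $B_j=b$ for the forward port $j$ of $W$, and $B_j=a$ for its backward port. Each query has one row in its $B_j$, and we call the squared norm of that row its *weight*. The total weight is at most $10Lk$ when $\|H\|_{\rm op}\le3$ for every hidden matrix. We abort otherwise.

Put $\delta=\gamma^4/k$. Each query of weight above $\delta/2$ forms a *heavy block* by itself. Split the remaining times greedily into *light blocks*, which are intervals of total weight at most $\delta$. A light block followed by another light block has weight above $\delta/2$. Hence there are at most $q=\lceil60Lk/\delta\rceil+1$ blocks.

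**Compression.** For port $j$ and block $I$, let $U_{j,I}$, $G_{j,I}$ and $B_{j,I}$ collect the queries, innovations and coefficient rows. Let $O$ be an orthonormal basis of the column space of $B_{j,I}$, and set

$$\bar U_{j,I}=U_{j,I}O,\qquad \bar G_{j,I}=G_{j,I}O,\qquad \bar B_{j,I}=O^\top B_{j,I}.$$

At most $k$ queries per port and block remain. Concatenating over blocks gives matrices $\bar X,\bar G,\bar b,\bar Y,\bar H,\bar a$ for each hidden matrix. Both $\bar X$ and $\bar Y$ have orthonormal columns, and

$$\bar X\bar b=V,\quad \bar G\bar b=Gb,\quad \bar Y\bar a=Ya,\quad \bar H^\top V=\bar a,\quad \|\bar b\|_{\rm op}\le1,\quad \|\bar a\|_{\rm op}\le3.\tag{4}$$

**Target stage.** Put $m=6qk$ and $\eta=\gamma^2/(qm)$. Let $\lfloor\cdot\rfloor$ round matrix entries down to the grid $(\eta/\sqrt n)\mathbb Z$. Each hidden layer keeps a permutation $\pi_l$, initially the identity. It also keeps a history $A_l$ of at most $m$ source columns, initially empty. We use two operations.

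- $\mathrm{Match}(l,Z,\hat Z)$. Among permutations $\tau$ with $\lfloor\tau A_l\rfloor=\lfloor A_l\rfloor$, find one that maximizes the number of rows where $\lfloor\tau Z\rfloor$ and $\lfloor\pi_l^{-1}\hat Z\rfloor$ agree. This is done by sorting rows. Replace $\pi_l$ by $\pi_l\tau$ and append $Z$ to $A_l$.
- $\mathrm{Ask}(j,I)$. Let $l$ be the input layer of port $j$. Query this port of the target with the columns of $\pi_l\bar U_{j,I}$, following the conventions of Section 2.3. Append $\bar U_{j,I}$ to $A_l$ and return the innovations $G'_{j,I}$.

Let $Z_l$ consist of the columns of $W_1V_0$ if $l=1$, together with $W_L^\top$ if $l=L-1$. It is empty for other layers. Define $Z'_l$ in the same way from $W'_1V_0$ and $W'_L$.

> **Algorithm 1: Innovation Matching along Trajectory**
>
> 1. Run $\mathrm{Match}(l,Z_l,Z'_l)$ for every hidden layer.
> 2. For every port, draw a Gaussian reserve $\beta_j$ with $n$ rows and as many columns as $B_j$.
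> 3. Process the blocks $I$ in order.
>    - If $I$ is heavy, with port $j$ and output layer $l$, set $\hat G_{j,I}=\mathrm{Ask}(j,I)$ and run $\mathrm{Match}(l,\bar G_{j,I},\hat G_{j,I})$.
>    - If $I$ is light, put $K_j=\bar B_{j,I}/\sqrt\delta$, so that $\|K_j\|_{\rm op}\le1$, and do the following.
>      - *Borrow.* For every port, set $\hat G_{j,I}=\beta_jK_j^\top+\xi(\mathrm{Id}-K_jK_j^\top)^{1/2}$ with a fresh Gaussian $\xi$.
>      - *Match.* For every layer, run one Match of the $\bar G_{j,I}$ against the $\hat G_{j,I}$, concatenated over the ports with that output layer.
>      - *Repay.* For every port, add $(\mathrm{Ask}(j,I)-\hat G_{j,I})K_j$ to $\beta_j$.
> 4. Return $\pi$.

### 3.4 Correctness

The first proposition says that the algorithm aligns the two initializations on the test directions. The second says that this suffices for the predictions to agree. Both assume the width condition of Theorem 3.1, with $C_\star$ large compared with $C_0$.

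**Proposition 3.2.** *With probability at least $1-C\gamma$, Algorithm 1 returns $\pi$ such that*

$$\|W'_l\pi_{l-1}V_{l-1}-\pi_lW_lV_{l-1}\|\le C\gamma\quad(1\le l<L),\qquad \|W'_L\pi_{L-1}-W_L\|\le C\gamma.\tag{5}$$

**Proposition 3.3.** *With probability at least $1-C\gamma$, every $\pi$ satisfying (5) has $\mathrm{err}(\pi)\le C\varepsilon$.*

The proofs are in Appendices A and B.

*Proof of Theorem 3.1.* Combine the propositions, running the algorithm with $\varepsilon/C$ in place of $\varepsilon$. The quantities $k,q,m,1/\eta$ are polynomial in $1/\varepsilon$. The target stage makes at most $Lm$ products, computes $W'_1V_0$, and performs $O(Lq)$ sorts and elementary operations on matrices of size at most $n\times m$. This gives the stated cost. ∎

## 4 What Cannot Be Skipped?

Algorithm 1 is adaptive, and Theorem 3.1 requires $N$ to be a small multiple of $n$. Neither feature can be removed. A *round* is a set of products chosen before any of their answers is seen.

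**Theorem 4.1.** *Let $L=3$, $d=1$ and $x\equiv1$. Allow the transfer algorithm unlimited computation and complete knowledge of the source. In each case below, its output has $\mathrm{err}(\pi)>1$ with probability tending to one as $n\to\infty$.*

1. *For linear activations and every large $R$, there is a source of length at most $3R$, using a number of products independent of $n$, that defeats every algorithm making $o(n)$ products in at most $c\sqrt R$ rounds. Here $c>0$ is absolute.*
2. *For suitable activations and absolute constants $R,c>0$, there is a source of length at most $R$, using at most $n/6$ products, that defeats every algorithm making at most $cn$ products.*

The proof is in Appendix C. By the first part, matching activations or gradients on one small batch cannot succeed in general. By the second part and Theorem 3.1, the training length up to which constant-cost transfer is always possible is of order exactly $n$.

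## 5 Conclusion

For sufficiently wide deep networks, a run of up to order $n$ products can be transferred with a constant number of products, and the order $n$ is optimal. This gives a rigorous form of the saving that motivated learning transfer.

The result has limitations. The required width is exponential in a power of $1/\varepsilon$, and that power grows exponentially with depth in our proof, so the bound is not a practical one. We reproduce the predictions of the source, rather than the run the target would have followed on its own. Weight decay on the initial weights, other architectures and pre-trained initializations are not covered.

## Appendix A: Proof of Proposition 3.2

Condition on the sampled inputs, so that $V_0$ is fixed and the $Z_l,Z'_l$ are Gaussian. We call the $\hat G_{j,I}$ *virtual innovations*. Omitting $I$ denotes concatenation over blocks.

**Claim (1).** *Given the source, the $Z'_l$ and all virtual innovations are independent Gaussian matrices. For each port,*

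$$\mathbb E\|(G'_j-\hat G_j)\bar B_j\|^2\le4\gamma^4.\tag{6}$$

*Proof.* Draw the initial reserves and the auxiliary matrices of the Borrow steps in advance. By Lemma 2.1 for the target, these matrices, the $Z'_l$ and the real innovations $G'_{j,I}$ are independent Gaussians. Given the source, the reserves and virtual innovations of a port are fixed linear functions of that port's variables, acting on each row separately. It therefore suffices to compute row covariances, which we multiply by $n$.

Assume inductively that the reserve $\beta$ has identity covariance and is independent of the earlier virtual innovations. A heavy block preserves this. In a light block, $\hat G$ has covariance $KK^\top+(\mathrm{Id}-KK^\top)=\mathrm{Id}$ and is independent of the earlier virtual innovations. The remainder $\beta-\hat GK$ is uncorrelated with $\hat G$ and has covariance $\mathrm{Id}-K^\top K$. Adding $G'K$ restores the identity covariance, which completes the induction.

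Heavy blocks contribute nothing to (6), and the light blocks telescope:

$$(G'_j-\hat G_j)\bar B_j=\sqrt\delta\,\big(\beta_j^{\rm final}-\beta_j^{\rm initial}\big).$$

Each reserve has expected squared norm at most $k$, and $\delta k=\gamma^4$. ∎

Define a target history $A'_l$ by appending $\hat Z$ at each Match, and $\pi_l\bar U_{j,I}$ with the current $\pi_l$ at each Ask.

**Claim (2).** *With probability at least $1-\gamma$, the final permutations satisfy $\|\pi_lA_l-A'_l\|\le C\gamma^2/\sqrt m$ for all $l$.*

*Proof.* Ask leaves this distance unchanged. By the triangle inequality, Match increases it by at most

$$\|\tau A_l-A_l\|+\|\tau Z-\pi_l^{-1}\hat Z\|.\tag{7}$$

For $s\le N$, let $S_s$ collect all $Z_l$, the queries $u_1,\dots,u_s$ and the innovations $g_1,\dots,g_{s-1}$. The matrix $\Gamma_s=[g_s,\dots,g_N]$ is Gaussian and independent of $S_s$. Apply Lemma A.1 below to every pair $(S_s,\Gamma_s)$, with $p=2N+k+1$, and take a union bound over $s$. Also assume that $[g_1,\dots,g_N]$ and the $Z_l$ have operator norm at most 3.

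Consider a Match in a block starting at time $s$. Its history has the form $A_l=S_sU$, with $\|A_l\|^2\le9m$. Indeed, a heavy block has added only $u_s$ before its Match, and a light block has added nothing. Also $Z=\Gamma_sO$ with $O^\top O=\mathrm{Id}$. Although $s$, $U$ and $O$ depend on the entire source run, the lemma holds for all their values simultaneously.

By Claim (1), $\pi_l^{-1}\hat Z$ is Gaussian given the source and the earlier Matches. So (7) is at most $C\sqrt m\,\eta$. The initial Matches are covered by taking $S$ empty and $\Gamma=Z_l$. Summing over at most $q+1$ Matches gives the bound. The total failure probability is at most $C(N+q)e^{-\sqrt n}\le\gamma$. ∎

Fix a hidden matrix and omit the layer index of $\pi$. Let $X',Y'$ be the orthonormalized target queries, $G',H'$ the real innovations, and $\hat G,\hat H$ the virtual ones. Claim (2) implies

$$\|X'-\pi\bar X\|+\|Y'-\pi\bar Y\|+\|\hat G-\pi\bar G\|+\|\hat H-\pi\bar H\|\le C\gamma^2.\tag{8}$$

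For the first two terms, note that the submitted queries are within $e=C\gamma^2/\sqrt m\le1/2$ of a matrix with orthonormal columns. Each column thus has norm $1+O(e)$, and its projection onto the preceding columns has norm $O(e)$. Gram–Schmidt moves each of the at most $m$ columns by $O(e)$.

**Claim (3).** *With probability at least $1-C\gamma$, $\|H'^\top\pi V-\bar a\|\le C\gamma$.*

*Proof.* Condition on the source. Gaussian regression gives $H'=\hat HM+H^\circ$. Here $M$ is a fixed matrix with $\|M\|_{\rm op}\le1$, and $H^\circ$ has independent centered rows with covariance at most $\mathrm{Id}/n$. The matrix $H^\circ$ is independent of the $Z'_l$ and of the virtual innovations of every port. These variables determine $\pi$, so $H^\circ$ is independent of $\pi$. Hence

$$\mathbb E\|H^{\circ\top}\pi V\|^2\le mk/n\le\gamma^4.$$

By (4) and (8), $\hat H^\top\pi V$ is within $C\gamma^2$ of $\bar a$. Finally, (6) gives

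$$\|M^\top\bar a-\bar a\|^2\le2\|\bar a\|^2-2\operatorname{tr}(\bar a^\top M\bar a)=\mathbb E\|(H'-\hat H)\bar a\|^2\le4\gamma^4.$$

Combine these bounds with Markov's inequality. ∎

Write $\approx$ for equality up to Frobenius error $C\gamma$. The $\Xi$ terms in (2), multiplied by $b$ or $\bar b$, have expected norm at most $C\sqrt{k(N+m)/n}\le\gamma^2$. We may assume $\|W'\|_{\rm op},\|H'\|_{\rm op}\le3$. Then (2)–(4), (6), (8) and Claim (3) give, with probability at least $1-C\gamma$,

$$W'\pi V\approx W'X'\bar b\approx G'\bar b+Y'H'^\top\pi V\approx\hat G\bar b+Y'\bar a\approx\pi(\bar G\bar b+\bar Y\bar a)\approx\pi WV.$$

This proves (5) for the hidden matrices. For the outer layers it follows from Claim (2), since the histories contain $Z_l$ and $Z'_l$. ∎

**Lemma A.1.** *Let $\eta\le1/2$, $1\le m\le1/\eta$, $p\ge1$ and $n\ge\eta^{-C_1}p+\eta^{-C_1m}$, where $C_1$ is a large absolute constant. Let $S$ be fixed and $\Gamma$ Gaussian, each with $n$ rows and at most $p$ columns. With probability at least $1-e^{-\sqrt n}$, the following holds for all $A=SU$ and $Z=\Gamma O$ that have at most $m$ columns each and satisfy $O^\top O=\mathrm{Id}$ and $\|A\|^2\le9m$.*

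*For a fresh Gaussian $Z'$ of the same size as $Z$, let $\tau$ maximize the number of equal rows of $\lfloor\tau Z\rfloor$ and $\lfloor Z'\rfloor$, subject to $\lfloor\tau A\rfloor=\lfloor A\rfloor$. Then, with probability at least $1-e^{-\sqrt n}$ over $Z'$,*

$$\|\tau A-A\|+\|\tau Z-Z'\|\le C\sqrt m\,\eta.$$

*Proof.* Fix the numbers of columns, at the price of a union bound over at most $(m+1)^2$ choices. Give row $i$ the color $(\lfloor A\rfloor_i,\lfloor Z\rfloor_i)$. Call a color *bounded* if all its entries have absolute value at most $\eta^{-2}/\sqrt n$. There are at most $(3\eta^{-3})^{2m}$ bounded colors.

Let $\chi$ assign a sign to each bounded color and zero to the others, and consider $\sum_i\chi(\text{color of row }i)$. For fixed $U,O,\chi$, the summands are independent, and their means do not depend on $O$.

Given $\Gamma$, the positions and values of the bounded rounded entries of one column are determined by at most $4\eta^{-3}n$ linear threshold tests on its coefficient vector in $\mathbb R^p$. By Sauer's lemma, as $U,O,\chi$ vary, the logarithm of the number of possible vectors of summands is at most

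$$2mp\log(4e\eta^{-3}n/p)+(3\eta^{-3})^{2m}\le\eta^6n.$$

Symmetrization and the maximal inequality for a finite class bound the expected supremum of the centered sums by $C\eta^3n$. By bounded differences, the supremum itself is at most $C\eta^3n$, except with probability $e^{-c\eta^6n}$. Thus, uniformly in $U$ and $O$, the counts of bounded colors are within $C\eta^3n$ of their means in $\ell^1$. The same argument applies to $(A,Z')$, which has the same means.

We may assume $\|\Gamma\|_{\rm op}\le3$, so that $\|A\|^2+\|Z\|^2\le18m$. Then at most $Cm\eta^4n\le C\eta^3n$ rows have an unbounded color. Therefore $\tau$ makes all but $C\eta^3n$ rounded rows agree.

The agreeing rows contribute at most $\sqrt m\,\eta$ to $\|\tau Z-Z'\|$. By (1) for $\Gamma$ and $Z'$, the others contribute at most $C\sqrt m\,\eta$. Finally, $\lfloor\tau A\rfloor=\lfloor A\rfloor$ implies $\|\tau A-A\|\le\sqrt m\,\eta$. ∎

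## Appendix B: Proof of Proposition 3.3

The features need not lie close to the test directions. We show that their remaining part acts on the next layer only through its norm.

For a feature map $h$, put $\|h\|_{\rm op}=\sup_{|v|=1}\|\langle v,h\rangle\|_2$. Note that $\|Mh\|_2\le\|M\|\,\|h\|_{\rm op}$ for every matrix $M$. We work on the event that all initial matrices have operator norm at most 3.

**Reduction to a finite set of updates.** Let $\|\Delta\|_0=\|\Delta_1\Sigma^{1/2}\|+\sum_{l\ge2}\|\Delta_l\|$. For updates with $\|\cdot\|_0\le R$, induction over layers gives $\|h_l^\Delta\|_2\le C$ and

$$\|h_l^\Delta-h_l^{\tilde\Delta}\|_2\le C\Big(\|(\Delta_1-\tilde\Delta_1)\Sigma^{1/2}\|+\sum_{i\ge2}\|\Delta_i-\tilde\Delta_i\|_{\rm op}\Big).\tag{9}$$

The same bound holds for $f$. Truncation changes each term in the bracket by at most $R/\sqrt{k_0}\le R\varepsilon$. It therefore suffices to treat the truncated checkpoints.

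Consider the permutation-invariant set of updates with $\|\Delta\|_0\le R$ and all ranks at most $k_0$. Matrices of rank at most $k_0$, size at most $n\times n$ and unit Frobenius norm have a $t$-net of size $(9/t)^{(2n+1)k_0}$ (Candès and Plan, 2011). So our set contains a fixed $\gamma$-net $\mathcal N$ with

$$\log|\mathcal N|\le Cn\Lambda^2,\qquad \Lambda^2=k_0\log(1/\gamma).$$

We assume that the conclusion of Lemma B.1 below holds for both initializations.

**Quality of the test directions.** Let $Q_l=V_lV_l^\top$. At a truncated checkpoint, $\mathbb E|h_l|^4\le C$. The empirical second-moment matrix of the sampled features is supported on the range of $Q_l$, and its expected Frobenius error is at most $C\gamma^4$. This error bounds $\|(I-Q_l)h_l\|_{\rm op}^2$. By Markov's inequality and a union bound, with probability at least $1-C\gamma$, all truncated checkpoints satisfy

$$\|(I-Q_l)h_l\|_{\rm op}\le\gamma\qquad(0\le l\le L-2).\tag{10}$$

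**Induction over layers.** Fix a truncated checkpoint $\Delta$ and a $\pi$ satisfying (5). Replace $\Delta$ in the source, and $\pi\Delta$ in the target, by nearest elements of $\mathcal N$. By (9), this changes features and outputs by at most $C\gamma$, and (10) remains true with $C\gamma$.

Relabel the target by $\pi^{-1}$, and use primes for the relabeled network. The bound of Lemma B.1 is unaffected by relabeling. The two updates now differ by at most $2\gamma$ in $\|\cdot\|_0$, and $\|(W_l-W'_l)Q_{l-1}\|\le C\gamma$. We claim that

$$\|h_l-h'_l\|_{\rm op}+\big\|\,|h_l|-|h'_l|\,\big\|_2\le\gamma^{7^{-l}}\qquad(0\le l<L).\tag{11}$$

For $l=0$ the left side vanishes. Assume (11) at $l-1$. Write $h=h_{l-1}$, $h'=h'_{l-1}$ and $Q=Q_{l-1}$, and define $\rho$ by $\rho^6=\gamma^{7^{-(l-1)}}\ge\gamma$.

The second-moment matrices of $h$ and $h'$ differ by at most $C\rho^6$ in operator norm. The first has at most $C/\rho^2$ eigenvalues above $\rho^2$. So $[\rho^2,2\rho^2]$ contains an interval of length $c\rho^4$ free of its eigenvalues. Let $P$ and $P'$ be the spectral projectors of the two matrices above the midpoint of this interval. For small $\gamma$, the Weyl and Davis–Kahan inequalities give $\|P-P'\|_{\rm op}\le C\rho^2$. Hence

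$$\|Ph-P'h'\|_2\le\sqrt{\operatorname{rank}P}\,\rho^6+C\rho^2\le C\rho^2.$$

Put $r=(I-P)h$ and $r'=(I-P')h'$. Since $|r|^2=|h|^2-|Ph|^2$, Cauchy–Schwarz gives

$$\big\|\,|r|-|r'|\,\big\|_2^2\le\mathbb E\big|\,|r|^2-|r'|^2\big|\le C\rho^2.$$

Next put $\mu=W_lPh+\Delta_lh$ and $\mu'=W'_lP'h'+\Delta'_lh'$. Then

$$\mu-\mu'=(W_l-W'_l)Ph+W'_l(Ph-P'h')+(\Delta_lh-\Delta'_lh').$$

The second moment of $Ph$ is dominated by that of $h$. So (10) yields

$$\|(I-Q)Ph\|_2\le\sqrt{\operatorname{rank}P}\,\|(I-Q)h\|_{\rm op}\le C\gamma/\rho.$$

Splitting along $Q$, the first term of $\mu-\mu'$ has norm at most $C\gamma/\rho$. The second has norm at most $C\rho^2$. The third has norm at most $R\rho^6+C\gamma$ for $l\ge2$, and at most $2\gamma$ for $l=1$. Thus $\|\mu-\mu'\|_2\le C\rho^2$.

The functions $\Phi$ and $\Psi$ of Lemma B.1 are 2-Lipschitz in each argument. Applying that lemma to both networks bounds the left side of (11) by $C\Lambda\rho$. Now $\Lambda\le C\sqrt{C_0}\,\varepsilon^{-2}$, whereas $\rho^{-1/7}\ge\varepsilon^{-C_07^{-L}/42}$. For large $C_0$ we therefore have $C\Lambda\rho\le\rho^{6/7}$, which proves (11).

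The two output vectors are bounded and differ by at most $C\gamma$. By (11) at $l=L-1$, the predictions differ by at most $C\gamma^{7^{-(L-1)}}\le C\varepsilon$. ∎

**Lemma B.1.** *For a Gaussian vector $\xi$, let $\Phi(\mu,s)=\mathbb E\,\sigma_l(\mu+s\xi)$ and $\Psi(\mu,s)=\mathbb E|\sigma_l(\mu+s\xi)|$. With probability at least $1-Ce^{-cn}$ over the initialization, the following holds for all $\Delta\in\mathcal N$, $1\le l<L$ and $\rho\ge n^{-1/2}$.*

*Let $P$ project onto the eigenspaces of $\mathbb E\,h_{l-1}h_{l-1}^\top$ with eigenvalue above $\rho^2$. Put $r=(I-P)h_{l-1}$ and $\mu=W_lPh_{l-1}+\Delta_lh_{l-1}$. Then*

$$\|h_l-\Phi(\mu,|r|)\|_{\rm op}+\big\|\,|h_l|-\Psi(\mu,|r|)\big\|_2\le C\Lambda\rho.$$

*Proof.* Fix $\Delta$ and $l$, and condition on earlier layers of operator norm at most 3. As $\rho$ varies, at most $n+1$ projectors occur. Fix one, and condition also on $W_lP$. Then $\mu$ and $r$ are fixed, and $h_l=\sigma_l(\mu+W_lr)$. For each $x$, the vector $W_lr(x)$ has the law of $|r(x)|\xi$.

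For a unit vector $v$, define

$$F_v=\|\langle v,h_l-\Phi(\mu,|r|)\rangle\|_2,\qquad F_0=\big\|\,|h_l|-\Psi(\mu,|r|)\big\|_2.$$

The Gaussian Poincaré inequality, applied at each $x$, bounds their second moments by $4\|r\|_2^2/n\le C/n$. Both are $2\|r\|_{\rm op}$-Lipschitz functions of $W_l(I-P)$ in Frobenius norm. So each exceeds $C/\sqrt n+t\|r\|_{\rm op}$ with probability at most $e^{-nt^2/8}$.

Take $t$ to be a large multiple of $\Lambda$. Apply a union bound over $\Delta$, $l$, $P$, and a $1/2$-net of at most $5^n$ unit vectors. The supremum of $F_v$ is at most twice its maximum on this net, and $\|r\|_{\rm op}\le\rho$. ∎

## Appendix C: Proof of Theorem 4.1

Write $W=W_2$ and $W'=W'_2$. Both trajectories consist of one update. In this appendix constants are absolute, estimates hold with probability tending to one, and $X,Y,G,H$ refer to the target.

### C.1 Adaptive rounds

The source runs power iteration from an independent Gaussian start. The squared singular values of $W$ follow the Marchenko–Pastur law, whose ratios of consecutive moments tend to 4. So a number of iterations depending only on $R$ yields unit vectors with $u^\top Wv\ge2-1/R$. Set $\Delta=(Rv,0,Ru^\top)$. The source output is $R^2u^\top Wv+O(R)$.

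If $\mathrm{err}(\pi)\le1$, then $u'=\pi_2u$ and $v'=\pi_1v$ satisfy $u'^\top W'v'\ge2-\kappa$, where $\kappa=C/R$. Suppose the algorithm uses $q$ rounds. Query $u'$ and $v'$ in one further round, and write $u'=Ya$, $v'=Xb$ with $|a|=|b|=1$. By (2),

$$u'^\top W'v'=a^\top Y^\top Gb+b^\top X^\top Ha+o(1).$$

Obtain $M_1$ from $Y^\top G$, and $M_2$ from $X^\top H$, by keeping only the entries whose query belongs to a later round than their innovation. The innovations of a round are independent of all queries chosen up to and including that round. Each discarded part therefore consists of $q+1$ Gaussian blocks with dimensions $o(n)$, and has operator norm $o(1)$. Since $\|G\|_{\rm op},\|H\|_{\rm op}\le1+o(1)$, the same bound holds for $M_1$ and $M_2$.

Both $a^\top M_1b$ and $b^\top M_2a$ must then be at least $1-\kappa-o(1)$. Hence

$$|a-M_1b|,\ |b-M_2a|\le\sqrt{2\kappa}+o(1).$$

Let $\nu_i$ be the larger of the norms of $a$ and $b$ restricted to the first $i$ rounds. The triangular form of $M_1$ and $M_2$ gives $\nu_i\le\nu_{i-1}+\sqrt{2\kappa}+o(1)$. As $\nu_0=0$ and $\nu_{q+1}=1$, we obtain $(q+1)\sqrt{2\kappa}\ge1-o(1)$. This is impossible for $q\le c\sqrt R$ and large $R$. ∎

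### C.2 Training length

For a large constant $\omega$, let $F(z)=\frac1n\sum_i\cos(\omega\sqrt n z_i)$. This function is $\omega$-Lipschitz.

**The source.** Read the first $\lfloor n/6\rfloor$ rows of $W$ by backward products. Divide the circle into eight equal arcs. Color each $z\in\{0,1\}^n/\sqrt n$ by the arcs containing the phases $\omega\sqrt n(Wz)_i$ for these rows. Some color class has at least $2^{n/2}$ elements, which is more than a Hamming ball of radius $n/10$ contains.

Subtract two elements of this class at distance more than $n/10$. This gives $v\in\{0,\pm1\}^n/\sqrt n$ with $|v|^2\ge1/10$, such that $\cos(\omega\sqrt n(Wv)_i)\ge1/\sqrt2$ on the rows read. The unread rows are independent of $v$, and their cosines have nonnegative mean. Hence $F(Wv)\ge0.11$.

Take $\phi_1(z)=10^{-4}z$, $\phi_2(z)=\cos z-1$ and $\Delta=(10^4\omega v,\ 0,\ 1000\cdot\mathbf 1^\top/\sqrt n)$. When all initial operator norms are at most 3, the source output is within 7 of $1000(F(Wv)-1)$. The same holds for the target, with $W'$ and $v'=\pi_1v$. It thus suffices to prove $F(W'v')\le0.05$.

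**The target.** Append $v'$ as a query, so that there are $p=\lfloor cn\rfloor+1$ queries. Write $v'=Xb$ and $a=H^\top v'$, and use subscripts to restrict coefficients to ranges of query times. Put $\alpha=\omega^{-3/2}<1/10$. Let $s$ be the last time with $|b_{\ge s}|^2\ge\alpha$. Then $w=Xb_{\le s}$ satisfies $|v'-w|\le\sqrt\alpha$.

Round $w$ entrywise to a nearest $\bar w\in\{0,\pm1\}^n/\sqrt n$. The vector $v'-\bar w$ has norm at most $2\sqrt\alpha$ and at most $4\alpha n$ nonzero entries.

For each fixed $s$, Sauer's lemma shows that the span of $u_1,\dots,u_s$ has at most $(2en/p)^p$ roundings. This set is independent of $\Gamma_s=[g_s,\dots,g_p]$. A union bound over the roundings and over $s$ gives $|\Gamma_s^\top\bar w|\le C\sqrt{c\log(1/c)}$. Applying (1) to the support of $v'-\bar w$, we get

$$|a_{>s}|\le C\alpha\sqrt{\log(1/\alpha)}+C\sqrt{c\log(1/c)}.$$

By (2), $W'v'$ is within a distance of the same order from $z+Gb_{\ge s}$, where $z=Gb_{<s}+Ya_{<s}$. Here we used $\|\Xi\|_{\rm op}\le C\sqrt c$, which follows from the description of $\Xi$ in the proof of Lemma 2.1.

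For fixed $s$ and fixed coefficients, $z$ is independent of $\Gamma_s$. The conditional mean of $F(z+Gb_{\ge s})$ is then at most $e^{-\omega^2\alpha/2}$. By Hoeffding's inequality, a deviation of $0.01$ has probability $e^{-\Omega(n)}$, with an absolute implied constant.

The coefficients lie in a bounded set of dimension at most $3p$, and the matrices multiplying them have bounded operator norm. A net of size $(C\omega)^{3p}$ within this set therefore approximates $F$ to within $0.01$. For small $c$, a union bound over this net and over $s$ yields

$$F(W'v')\le e^{-\omega^2\alpha/2}+0.02+C\omega\alpha\sqrt{\log(1/\alpha)}+C\omega\sqrt{c\log(1/c)}.$$

We have $\omega^2\alpha=\sqrt\omega$ and $\omega\alpha=1/\sqrt\omega$. Taking $\omega$ large and then $c$ small makes the right side less than $0.05$. ∎

## Appendix D: Related Work

**Learning transfer and model alignment.** The problem, and the idea of refining one permutation along the trajectory, are due to Chijiwa (2024). Rinaldi et al. (2025, 2026) develop practical methods for transporting updates between pre-trained models. Ferbach et al. (2024) prove alignment results for trained two-layer networks and for deep networks with independent neurons. Yang and Hu (2021) describe deep feature learning for a fixed number of steps as the width grows. These works do not bound the cost of transferring a long run of a deep network.

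**Algorithms on Gaussian matrices.** Lemma 2.1 uses the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Building a solution from small orthogonal increments comes from incremental message passing (Montanari, 2019). Montanari and Zhou (2024) study the empirical distributions that such algorithms attain, and their work is the closest in spirit to Proposition 3.2. Celentano et al. (2020) reduce first-order methods to message passing with the same number of iterations. Huang and Sellke (2022) prove the optimality of message passing among Lipschitz algorithms for spin glass models. Our setting requires reproducing one given run, across several coupled matrices, by exact permutations and with polynomially many products.

**Comparing matrices and processes.** Condition (5) compares two matrices through their action on a few vectors, as in the action convergence of Backhausz and Szegedy (2018). Matching within classes of equal quantized history is familiar from adapted optimal transport (Backhoff et al., 2022).

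**Lower bounds.** Theorem 4.1(1) is in the tradition of query lower bounds for eigenvectors (Simchowitz et al., 2018). The source in Theorem 4.1(2) uses the pigeonhole partial coloring of Beck (1981). Related algorithmic barriers for binary perceptrons are studied by Gamarnik et al. (2022) and in arXiv:2612.24697.
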